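\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\tG}{\tilde{\mathbf{G}}}
\newcommand{\bp}{\bar\pi}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\LARGE\bf A Short Proof of Weak Approximation for Zero-Sum Differential Games under Mixed Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Xi and He approximate a zero-sum differential game under mixed strategies by a stochastic differential game under pure strategies. Their main theorem asserts a weak error of order $\mathcal O(\bp)$, where $\bp$ is the largest commitment delay. We give a short proof of this rate. Both games are compared with one deterministic orbit, using only martingale moment bounds, Gronwall's inequality and Taylor's formula. The theorem needs a correction: as printed, it fails for Lipschitz data, and it fails for strategies with memory even when the data are smooth. With the original projection maps, we prove it for conditionally independent actions under a regularity condition along the orbit, and we obtain the sharp rate for each degree of regularity. With different maps, the same argument covers all admissible strategies. When the Isaacs equation has a regular solution, we also bound the value error and the suboptimality gaps by $\mathcal O(\bp)$, with no execution penalties.
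\end{abstract}

\section{Introduction}
A zero-sum differential game that violates Isaacs' condition may have no value in pure strategies. A value is recovered when the players draw random actions at the nodes of a partition $\pi$ and hold them until the next node \cite{BLQ}. Xu, Xi and He \cite{XXH} study this game $\G$ at a fixed mesh $\bp$. They replace it by a surrogate $\tG$, whose controls are probability vectors and whose state carries a small Brownian noise. Their main result \cite[Theorem 4]{XXH} states that the state laws and expected costs of the two games agree to order $\bp$. Their performance guarantee \cite[Theorem 6]{XXH} is deduced from it.

\subsection{Motivations}
The proof in \cite{XXH} estimates moments over one step and then invokes Milstein's theorem \cite{Mil}. The passage from local to global error is thus left to a result that rests on the regularity of a backward Kolmogorov equation. That tool is designed for noise of order one, whereas the noise here has total variance $\mathcal O(\bp)$.

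This suggests a more direct route. In either game, the deviation from the noiseless orbit has mean square $\mathcal O(\bp)$. Linearizing the drift then shows that its mean is also $\mathcal O(\bp)$. A smooth test function sees nothing else at this order.

\subsection{Challenges}
The first difficulty is regularity. Milstein's theorem needs smooth coefficients, but \cite{XXH} assumes only Lipschitz data and allows arbitrary feedback. The second is memory. The one-step estimate in \cite{XXH} is made on the first interval, where the two actions are independent. Later actions can be correlated through the past.

Neither difficulty is merely technical. \emph{Theorems 4 and 6(i) of \cite{XXH} are false as printed} (Sec.~\ref{sec:ex}). We therefore do not prove those literal statements. We prove corrected ones, and show that none of the added hypotheses can simply be dropped.

\subsection{Contributions}
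\begin{itemize}
\item \textbf{(Short proof)} Theorem~\ref{thm:main} gives order one for the surrogate and projection maps of \cite{XXH}, with any partition and any diffusion matrix of size $\mathcal O(\bp)$. The proof has three elementary steps. It uses no lemma of \cite{XXH}, no weak convergence theorem and no partial differential equation.
\item \textbf{(All strategies)} Theorem~\ref{thm:all} removes every restriction on the strategies by changing the maps. The order is one for data with Lipschitz gradients. Under the Lipschitz hypotheses of \cite{XXH} it is one half, which is optimal.
\item \textbf{(Certification)} Theorem~\ref{thm:perf} certifies the algorithm of \cite{XXH} directly, when its value function is regular.
\end{itemize}

Sec.~II discusses earlier work and Sec.~III fixes the setting. Secs.~IV and V state the results, Sec.~VI gives the counterexamples, and Sec.~VII concludes. The proofs are in the appendices.

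\section{Related Works}
The limit of the mixed-strategy value as $\bp\to0$ is studied in \cite{BLQ,Sorin}. Averboukh \cite{Aver} estimates the value of one game by that of a model game through the Krasovskii--Subbotin extremal shift. His bound applies to Lipschitz data and scales as the square root of the noise variance. The surrogate and the algorithm considered here are due to \cite{XXH}.

The principle behind our proof is known. Expectations of a small-noise system follow its deterministic limit up to an error of the order of the variance. This is shown for mean-field models by Gast \cite{Gast}, for stochastic gradient descent by Li, Tai and E \cite{LTE}, and for stochastic approximation by Allmeier and Gast \cite{AG}. Closest to our setting, Jia, Ouyang and Zhang \cite{JOZ} prove weak order one for a sampled and held feedback policy of a single controller, using regularity theory for partial differential equations. We instead linearize along one orbit, as in classical small-noise expansions \cite[Ch.~2]{FW}. Our contribution is to observe that this suffices for the theorem of \cite{XXH}, and to supply hypotheses under which that theorem is true.

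Three further ideas are borrowed. The reduction to Markov play is that of Derman and Strauch \cite{DS}. The exchange of strategy descriptions in Theorem~\ref{thm:all} is in the spirit of Tennenholtz \cite{Ten}. Theorem~\ref{thm:perf} is a sampled form of Isaacs' verification argument \cite{Isaacs}.

\section{Preliminaries and Problem Formulation}
\subsection{Preliminaries}
\textbf{Notations.} For $\pi=\{t_0<\dots<t_N=T\}$, put $\Delta_k=[t_{k-1},t_k)$, $\tau_k=t_k-t_{k-1}$ and $\bp=\max_k\tau_k$. We write $\|Y\|_p=(\E|Y|^p)^{1/p}$. The class $\mathrm{PG}^2$ consists of the $C^2$ functions on $\R^d$ that grow at most polynomially, together with their first two derivatives.

Constants $C$ and $\mathcal O(\cdot)$ may depend on $d$, $x_0$, $T-t_0$, the constants in the hypotheses, the moment order $p$ and the test function $\psi$. They do not otherwise depend on the partition, the grids or the strategies. Since $\bp\le T-t_0$, a higher power of $\bp$ is at most $C$ times a lower one.

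\textbf{Standard inequalities.} Let $p\ge2$. The Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\sum_j\xi_j\Big\|_p^2\le C\sum_j\|\xi_j\|_p^2,\quad
\Big\|\int_s^t\!\sigma\,dW\Big\|_p\le Cc\sqrt{t-s}
\end{equation}
for martingale differences $\xi_j$ and progressively measurable $\sigma$ with $\|\sigma\|\le c$. Gronwall's inequality says that nonnegative numbers with $a_k\le c+C\sum_{j=1}^k\tau_ja_{j-1}$ for all $k\ge0$ satisfy $a_k\le ce^{C(T-t_0)}$.

\subsection{Zero-Sum Differential Game}
\textbf{Dynamics and cost.} The action sets $U,V$ are compact subsets of Euclidean spaces, and $f,h,g$ are bounded and Lipschitz. In the game $\G$, the state in $\R^d$ obeys
\[
\dot x=f(t,x,u_k,v_k)\ \text{ on }\Delta_k,\qquad x(t_0)=x_0.
\]
Let $y(t)$ be the integral of $h$ along the play up to time $t$. Set $\cost(t)=y(t)$ for $t<T$ and $\cost(T)=y(T)+g(x(T))$. Player 1 minimizes $J=\E\cost(T)$, and player 2 maximizes it.

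\textbf{Mixed strategies.} In each round, each player receives a new independent uniform seed in $[0,1]$. A mixed strategy $\alpha$ of player 1 is a sequence of Borel maps. The $k$-th map gives $u_k$ in terms of $v_1,\dots,v_{k-1}$, the seeds of earlier rounds and that player's current seed. A mixed strategy $\beta$ of player 2 is defined symmetrically. This is the extensive form used in \cite{XXH}.

\textbf{Surrogate game.} Partition $U$ into Borel cells $U_i\ni u^i$, $1\le i\le N_u$, and $V$ into Borel cells $V_j\ni v^j$, $1\le j\le N_v$. All cells have diameter $\mathcal O(\bp)$. For probability vectors $\tilde u,\tilde v$ and any function $F(t,x,u,v)$, put
\[
\tilde F(t,x,\tilde u,\tilde v)=\sum_{i,j}\tilde u_i\tilde v_jF(t,x,u^i,v^j).
\]
Let $\Sigma(t,x,u,v)$ be Borel and positive semidefinite, with $\|\Sigma\|\le C\bp$. The design proposed in \cite{XXH} is $\Sigma_0=\tau_kff^\top$ on $\Delta_k$. The game $\tG$ has state
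\[
d\tilde x=\tilde f\,dt+\tilde\Sigma^{1/2}dW,\qquad\tilde x(t_0)=x_0,
\]
running cost $\tilde h$, terminal cost $g$ and total expected cost $\tilde J$. As in \cite{XXH}, $\tilde\Sigma^{1/2}$ is Lipschitz in $x$; we need this only for solvability. Controls are constant on each $\Delta_k$ and adapted to the Brownian filtration $(\tilde{\mathcal F}_t)$. A pure strategy may use the opponent's controls on earlier intervals.

\textbf{Projection maps.} Given $(\alpha,\beta)$, let $\mu_k(x,\cdot)$ and $\nu_k(x,\cdot)$ be the conditional laws of $u_k$ and $v_k$ given $x(t_{k-1})=x$. We fix a version of each; for a feedback strategy, the natural version is the feedback rule itself. The projections of \cite{XXH} play, on $\Delta_k$,
\begin{equation}\label{eq:proj}
\tilde u_i=\mu_k(\tilde x(t_{k-1}),U_i),\qquad
\tilde v_j=\nu_k(\tilde x(t_{k-1}),V_j).
\end{equation}

\subsection{Problem of Interest}
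\begin{definition}[Weak approximation]
A play of $\tG$ approximates a play of $\G$ with order $n\in(0,1]$ if, for every $\psi\in\mathrm{PG}^2$ and $0\le k\le N$,
\begin{align*}
|\E\psi(x(t_k))-\E\psi(\tilde x(t_k))|&\le C\bp^n,\\
|\E\cost(t_k)-\E\,\widetilde{\cost}(t_k)|&\le C\bp^n.
\end{align*}
\end{definition}
In \cite[Definition 7]{XXH}, $\tG$ is an order one weak approximation of $\G$ if some maps $\phi_1,\phi_2$ from mixed to pure strategies achieve $n=1$ for every pair $(\alpha,\beta)$. Theorem 4 of \cite{XXH} asserts that the maps \eqref{eq:proj} do so.

\section{Weak Approximation}
\subsection{The Nominal Orbit}
Append the running cost to the state, writing $X=(x,y)$ and $F=(f,h)$. Functions of $x$ are regarded as functions of $X$. Define the averaged drift
\[
b_k(X)=\iint F(t_{k-1},x,u,v)\,\mu_k(x,du)\,\nu_k(x,dv)
\]
and the deterministic \emph{nominal orbit}
\begin{equation}\label{eq:orbit}
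z_0=(x_0,0),\qquad z_k=z_{k-1}+\tau_kb_k(z_{k-1}).
\end{equation}

\begin{assumption}[Independence]\label{as:ind}
For each $k$, the actions $u_k$ and $v_k$ are conditionally independent given $x(t_{k-1})$.
\end{assumption}
This holds whenever one player uses only the current state and a fresh seed, whatever the opponent does.

For $1\le r\le2$, call a map $B$ \emph{$(L,r)$-regular at $z$} if there is a linear map $A$ with $\|A\|\le L$ such that
\begin{equation}\label{eq:reg}
|B(z+e)-B(z)-Ae|\le L|e|^r\quad\text{for all }e.
\end{equation}
A Lipschitz map is regular with $r=1$. A map with a bounded Lipschitz derivative is regular with $r=2$.

\begin{assumption}[Regularity]\label{as:reg}
Each $b_k$ is $(L,r)$-regular at $z_{k-1}$, and $g$ is $(L,r)$-regular at $z_N$.
\end{assumption}
Since $b_k$ and $g$ are bounded, it is enough to check \eqref{eq:reg} for $e$ in a fixed ball and then enlarge $L$. Bang-bang feedback is therefore allowed, provided the orbit keeps a fixed distance from the switching surfaces.

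\subsection{Approximation under the Projection Maps}
\begin{theorem}[Weak approximation]\label{thm:main}
Under Assumptions~\ref{as:ind} and~\ref{as:reg}, the play \eqref{eq:proj} of $\tG$ approximates the play $(\alpha,\beta)$ of $\G$ with order $r/2$. In particular, the weak error is $\mathcal O(\bp)$ when $r=2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Comparison with the original argument]
Milstein's theorem concerns Markov recursions with smooth coefficients. For feedback strategies, with $b_k$ and $g$ smooth uniformly in $\pi$, both assumptions hold with $r=2$. We ask for less: one quadratic Taylor bound per step, at one point, and no derivative of $\Sigma$. Second moments are never matched, because the two games are never compared with each other directly.
\end{remark}

\subsection{Approximation for All Strategies}
The maps \eqref{eq:proj} discard the history, so they cannot handle every pair of strategies (Example~\ref{ex:memory}). The property in \cite[Definition 7]{XXH} can still be obtained from the same estimate.

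\begin{theorem}[All admissible strategies]\label{thm:all}
Let $N_u,N_v\ge2$. There are maps $\phi_1,\phi_2$ from mixed strategies of $\G$ to pure strategies of $\tG$ such that, for every $(\alpha,\beta)$, the play $(\phi_1(\alpha),\phi_2(\beta))$ approximates the play $(\alpha,\beta)$:
\begin{enumerate}
\item[(i)] with order $1/2$, under no further hypothesis;
\item[(ii)] with order $1$, if $f,h,g$ have $x$-gradients that are Lipschitz in $x$, uniformly in $(t,u,v)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}
These maps encode a strategy in the first control. They settle the existence question, but they are not meant for computation. Nor do they imply an estimate of the value (Example~\ref{ex:switch}).

\section{Performance Certification}
For a matrix $Q$, let $\val Q=\min_{\tilde u}\max_{\tilde v}\tilde u^\top Q\tilde v$, where $\tilde u,\tilde v$ range over probability vectors. The surrogate value is computed in \cite{XXH} from the Isaacs equation
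\begin{equation}\label{eq:hji}
\partial_tw+\val Q(t,x)=0,\qquad w(T,\cdot)=g,
\end{equation}
where
\[
Q_{ij}(t,x)=\big[h+\nabla w^\top f+\tfrac12\operatorname{Tr}(\Sigma\nabla^2w)\big](t,x,u^i,v^j)
\]
and $\nabla$ acts on $x$. In round $k$, Algorithm 1 of \cite{XXH} takes a saddle point of $Q(t_{k-1},x(t_{k-1}))$ and samples the two grid actions from it. Fix a Borel choice of saddle points, and call the resulting strategies $\alpha^d,\beta^d$. The algorithm evaluates two derivatives of $w$, so it is natural to assume bounds on them.

\begin{theorem}[Performance certification]\label{thm:perf}
Let $w$ be a continuous solution of \eqref{eq:hji} that is $C^{1,2}$ on each $\Delta_k\times\R^d$. Suppose that $\nabla w$ is bounded by $K$ and is $K$-Lipschitz in $(t,x)$. Then, for all mixed strategies $\alpha,\beta$,
\begin{equation}\label{eq:perf}
J(\alpha^d,\beta)-C\bp\le w(t_0,x_0)\le J(\alpha,\beta^d)+C\bp.
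\end{equation}
Hence the upper and lower values of $\G$ are within $C\bp$ of $w(t_0,x_0)$. Neither player gains more than $2C\bp$ by deviating from $(\alpha^d,\beta^d)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:perf}.
\end{proof}

\begin{remark}[Execution penalties]
The bounds of \cite[Theorem 6]{XXH} contain terms $\epsilon_1,\dots,\epsilon_5$. Each is the absolute change in $\tilde J$ caused by replacing optimal surrogate strategies with their zero-order holds. Part (i) of that theorem bounds the value error by $\max\{\epsilon_1,\epsilon_2\}+\mathcal O(\bp)$. No such terms appear in \eqref{eq:perf}, even if the saddle points jump. The price is a bound $K$ independent of $\pi$. This is a real restriction, which smooth data do not guarantee.
\end{remark}

\section{Counterexamples}\label{sec:ex}
In all three examples, $d=1$, $\pi$ is equispaced with $\bp\le1$, and $\Sigma=\Sigma_0$. The action sets are finite and serve as their own grids. All hypotheses of \cite{XXH} are met. We write $Z$ for a standard normal variable.

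\begin{example}[Lipschitz data]\label{ex:rough}
On $[0,1]$, take $f=1$, $h=0$, $x_0=-1$ and $g(x)=\min\{|x|^r,1\}$, with $1\le r\le2$. The actions have no effect. We have $x(1)=0$ and $\tilde x(1)=\sqrt{\bp}\,Z$, so every pair of plays satisfies
\[
\tilde J-J=\E\min\{\bp^{r/2}|Z|^r,1\}\ge\bp^{r/2}\,\E\min\{|Z|^r,1\}.
\]
Assumption~\ref{as:reg} holds with exponent $r$, so the orders in Theorems~\ref{thm:main} and~\ref{thm:all} are sharp. For $r=1$, no choice of maps gives order one. All the $\epsilon_i$ vanish, so Theorems 4 and 6(i) of \cite{XXH} both fail.
\end{example}

\begin{example}[Memory]\label{ex:memory}
On $[0,1]$, take $f=g=0$, $h=uv$ and $U=V=\{-1,1\}$. Player 1 draws a fair sign in round 1 and keeps it. Player 2 plays $v_1=1$ and then $v_k=u_{k-1}$. Thus $J=1-\bp$.

Both states stay at $x_0$, so \eqref{eq:proj} gives $\tilde u=(\frac12,\frac12)$ in every round, and $\tilde J=0$. The error does not even tend to zero. Here $b_k=0$ for the constant versions of $\mu_k,\nu_k$, so only Assumption~\ref{as:ind} fails.
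\end{example}

\begin{example}[Smooth data with switching]\label{ex:switch}
Work on $[0,2]$ with $N$ even. Let $a\ge0$ be smooth and supported in $[0,1]$, with $\int a=1$, and put $\sigma^2=\int a^2$. Take $U=\{-1,1\}$, $V=\{0\}$, $x_0=-1$ and
\[
f=a(t),\qquad h=a(t-1)\,u\sin x,\qquad g=0.
\]
On $[1,2]$ we have $x=0$, so every strategy costs $0$ in $\G$. On the same interval, $\tilde x=\sigma\sqrt{\bp}\,Z$. It is optimal in $\tG$ to play $u=1$ before time $1$ and $u=-\sgn(\sin\tilde x)$ afterwards, where $\sgn0=1$. The surrogate value is
\[
-\E|\sin(\sigma\sqrt{\bp}\,Z)|\sim-\sigma\sqrt{\bp}\;\E|Z|\qquad(\bp\to0).
\]
This strategy is the projection of the same feedback rule in $\G$. So Assumption~\ref{as:reg} cannot be replaced by smoothness of the data. The strategy is also unchanged by the zero-order hold, and player 2 has no choice. Hence $\epsilon_1=\epsilon_2=0$, and \cite[Theorem 6(i)]{XXH} fails for $C^\infty$ data.
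\end{example}

\section{Conclusion}
First-order weak approximation holds because both games stay close to the same deterministic orbit, in mean and in mean square. This gives a short proof of the corrected theorem of \cite{XXH}, together with the sharp dependence of the rate on regularity. We have not analyzed the algorithm of \cite{XXH} when the derivatives of its value function are unbounded as $\bp\to0$.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By Assumption~\ref{as:ind}, the law of $(x(t_{k-1}),u_k,v_k)$ is determined by $\mu_k$, $\nu_k$ and the law of $x(t_{k-1})$. In turn, it determines the law of $x(t_k)$ and the expected cost on $\Delta_k$. By induction, no expectation in the theorem changes if, given the whole past, $(u_k,v_k)$ is drawn from $\mu_k\otimes\nu_k$ at $x(t_{k-1})$. We assume that this is so.

Let $X_k$ be the augmented state at time $t_k$ in \emph{either} game.

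\underline{\textit{Step 1}.} Both games satisfy
\begin{equation}\label{eq:step}
X_k=X_{k-1}+\tau_kb_k(X_{k-1})+\xi_k+\rho_k,
\end{equation}
where the $\xi_k$ are martingale differences and, for each $p\ge2$,
\[
\|\xi_k\|_p\le C\sqrt{\bp\tau_k},\qquad\|\rho_k\|_p\le C\bp\tau_k.
\]
In $\G$, take
\[
\xi_k=\tau_k\big[F(t_{k-1},x(t_{k-1}),u_k,v_k)-b_k(X_{k-1})\big].
\]
Then $|\xi_k|\le C\tau_k$. The remainder $\rho_k$ comes from freezing $(t,x)$ on $\Delta_k$, so $|\rho_k|\le C\tau_k^2$.

In $\tG$, take $\xi_k=(\int_{\Delta_k}\tilde\Sigma^{1/2}dW,\,0)$. Then \eqref{eq:bdg} bounds $\xi_k$ and gives $\|\tilde x(t)-\tilde x(t_{k-1})\|_p\le C\bp$ on $\Delta_k$. So freezing $(t,\tilde x)$ changes the drift $\tilde F$ by at most $C\bp$ in $L^p$. By \eqref{eq:proj}, the frozen drift is the integral defining $b_k$ with each action rounded to its grid point. It therefore differs from $b_k(X_{k-1})$ by at most $C\bp$. This proves \eqref{eq:step}.

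By \eqref{eq:bdg}, the sums $R_k=\sum_{j\le k}(\xi_j+\rho_j)$ satisfy
\begin{equation}\label{eq:R}
\|R_k\|_p\le C\sqrt{\bp},\qquad|\E R_k|\le C\bp.
\end{equation}

\underline{\textit{Step 2}.} Put $e_k=X_k-z_k$. Subtracting \eqref{eq:orbit} from \eqref{eq:step} and summing gives
\[
e_k=R_k+\sum_{j\le k}\tau_j\big[b_j(z_{j-1}+e_{j-1})-b_j(z_{j-1})\big].
\]
The bracket has norm at most $C|e_{j-1}|$: use \eqref{eq:reg} if $|e_{j-1}|\le1$, and boundedness of $b_j$ otherwise. Taking $L^p$ norms and applying Gronwall's inequality, we get
\begin{equation}\label{eq:strong}
\|e_k\|_p\le C\sqrt{\bp}.
\end{equation}
Now take expectations instead, and linearize the bracket by \eqref{eq:reg}:
\[
|\E e_k|\le C\bp+L\sum_{j\le k}\tau_j\big(|\E e_{j-1}|+\E|e_{j-1}|^r\big).
\]
Since $\E|e_{j-1}|^r\le C\bp^{r/2}$ by \eqref{eq:strong}, Gronwall's inequality gives
\begin{equation}\label{eq:weak}
|\E e_k|\le C\bp^{r/2}.
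\end{equation}

\underline{\textit{Step 3}.} Let $\psi\in\mathrm{PG}^2$. The orbit is bounded because $F$ is. By Taylor's formula, for some $m\ge2$,
\[
|\E\psi(X_k)-\psi(z_k)|\le C\big(|\E e_k|+\E|e_k|^2+\E|e_k|^m\big),
\]
which is at most $C\bp^{r/2}$. The same bound holds for the cost coordinate $y$ by \eqref{eq:weak}. It holds for $g$ at $k=N$ by \eqref{eq:reg}, \eqref{eq:strong} and \eqref{eq:weak}. Both games have the same $z_k$, so the triangle inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\begin{proof}
\underline{\textit{Step 1}.} A mixed strategy is a finite sequence of Borel maps, so each player has at most continuum many. Fix injections $c_1,c_2$ of the two strategy sets into the two simplices. Splitting the binary digits of a uniform variable, construct all $2N$ seeds as Borel functions of $W_{t_1}-W_{t_0}$. We run $\G$ with these seeds. All its actions are then measurable with respect to $\mathcal H=\tilde{\mathcal F}_{t_1}$.

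The strategy $\phi_1(\alpha)$ plays $c_1(\alpha)$ on $\Delta_1$. The opponent's control on $\Delta_1$ is almost surely constant. If it equals $c_2(\beta)$ for some $\beta$, then $\phi_1(\alpha)$ computes the actions $(u_k,v_k)$ generated by $(\alpha,\beta)$ and the seeds. On $\Delta_k$, $k\ge2$, it plays the simplex vertex indexed by the cell of $u_k$. If there is no such $\beta$, it keeps playing $c_1(\alpha)$. This is an admissible pure strategy that depends only on $\alpha$. Define $\phi_2$ symmetrically.

\underline{\textit{Step 2}.} Fix $(\alpha,\beta)$. Put $b_k(X)=F(t_{k-1},x,u_k,v_k)$, and define $z_k$ by \eqref{eq:orbit}. These are now $\mathcal H$-measurable and uniformly bounded. Assumption~\ref{as:reg} holds for every outcome, with a fixed $L$. In case (i), take $r=1$ and $A=0$. In case (ii), take $r=2$ and let $A$ be the derivative at the orbit point, which is $\mathcal H$-measurable.

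In $\G$, \eqref{eq:step} holds with $\xi_k=0$. In $\tG$, it holds for $k\ge2$ as before, with point masses in place of $\mu_k,\nu_k$, and $\E[\xi_k\mid\mathcal H]=0$. For $k=1$, set $\xi_1=0$. Then $\|\rho_1\|_p\le C\bp$, by \eqref{eq:bdg} and boundedness of $F$. Hence \eqref{eq:R} holds in both games, with $|\E R_k|$ replaced by $\langle R_k\rangle$, where
\[
\langle Y\rangle=\E\big|\E[Y\mid\mathcal H]\big|.
\]
This seminorm satisfies $|\E Y|\le\langle Y\rangle\le\E|Y|$. It also satisfies $\langle AY\rangle\le L\langle Y\rangle$ for every $\mathcal H$-measurable $A$ with $\|A\|\le L$. Step 2 of Appendix~\ref{app:main} therefore gives \eqref{eq:strong} and
\[
\langle e_k\rangle\le C\bp+L\sum_{j\le k}\tau_j\big(\langle e_{j-1}\rangle+\E|e_{j-1}|^r\big),
\]
so $\langle e_k\rangle\le C\bp^{r/2}$. As $\nabla\psi(z_k)$ is bounded and $\mathcal H$-measurable, Taylor's formula gives $|\E\psi(X_k)-\E\psi(z_k)|\le C\bp^{r/2}$. The same holds for $y$, and for $g$ at $k=N$. Again, both games have the same $z_k$.
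\end{proof}

\section{Proof of Theorem~\ref{thm:perf}}\label{app:perf}
\begin{proof}
The function $\ell=h+\nabla w^\top f$ is Lipschitz in $(t,x,u,v)$. Moreover, $Q_{ij}(t,x)=\ell(t,x,u^i,v^j)+\mathcal O(\bp)$, since $\|\Sigma\|\le C\bp$ and $\|\nabla^2w\|\le K$.

Consider any play of $\G$. Write $Q^k=Q(t_{k-1},x(t_{k-1}))$, and let $i,j$ index the cells of $u_k,v_k$. The map $\val$ is $1$-Lipschitz for the entrywise maximum norm. So \eqref{eq:hji} gives, on $\Delta_k$,
\begin{align*}
\frac{d}{dt}\big[w(t,x(t))+y(t)\big]
&=\ell(t,x(t),u_k,v_k)-\val Q(t,x(t))\\
&=Q^k_{ij}-\val Q^k+\mathcal O(\bp).
\end{align*}
Suppose that player 1 uses $\alpha^d$. Condition on the past and on player 2's current seed. Then $Q^k$ and $j$ are fixed, while $i$ follows a minimax strategy of $Q^k$. Thus $\E[Q^k_{ij}-\val Q^k]\le0$. Integrating over $[t_0,T]$ yields $J(\alpha^d,\beta)\le w(t_0,x_0)+C\bp$. The other half of \eqref{eq:perf} is symmetric.

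It follows that
\[
w(t_0,x_0)-C\bp\le\sup_\beta\inf_\alpha J\le\inf_\alpha\sup_\beta J\le w(t_0,x_0)+C\bp.
\]
Finally, \eqref{eq:perf} gives $|J(\alpha^d,\beta^d)-w(t_0,x_0)|\le C\bp$. Combining this with \eqref{eq:perf} bounds each gain from deviation by $2C\bp$.
\end{proof}

\end{document}
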